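# On the delocalisation of patterns in the denoising phase of extensive-rank symmetric matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbier, Camilli, Ko and Okajima argued from simulations that, when an extensive-rank matrix $XX^\intercal$ is observed in Gaussian noise, the columns of $X$ cannot be estimated in the denoising phase. They also observed a Gaussian histogram of overlaps with posterior samples. For bounded, centred i.i.d. priors we determine how far these statements can be strengthened.

First, in any open region of parameters where factorisation is impossible, every estimator has probability at most $e^{-cN}$ of reaching a fixed positive correlation with even one column. The order $N$ of the exponent and the open region are both optimal. Hence no phase allows the retrieval of only a few columns.

Second, in any open region where the mutual information equals its Gaussian-prior value at order $N^2$, we identify the joint law of finitely many planted and posterior columns up to vanishing relative entropy. Their rescaled overlaps become independent Gaussians with an explicit variance $\sigma^2$. A posterior column carries $(\sigma^2-1-\ln\sigma^2)/2+o(1)$ nats about a planted one. We verify the hypothesis of this second result for every aspect ratio below the rank-one threshold.

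## I. Introduction

A noisy covariance matrix can often be cleaned even when the factors that generated it remain out of reach. A standard model for this situation is

$$Y=\sqrt{\lambda/N}\,XX^\intercal+Z. \tag{1}$$

Here $X\in\mathbb R^{N\times M}$ has i.i.d. entries with law $P_X$, and $M/N\to\alpha\in(0,\infty)$. The noise is symmetric, with independent entries $Z_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. The columns $X_\mu$ are called *patterns*.

**The picture: a localisation transition.** In [1], the $(\alpha,\lambda)$ plane is conjecturally divided in two. In the denoising phase the mutual information is the same as for a Gaussian prior, and $X$ cannot be estimated. In the factorisation phase the columns of a posterior sample $x$ pair up with those of $X$. The evidence comes in part from the overlap matrix $Q=X^\intercal x/N$. Before the transition, the histogram of $\sqrt N Q_{\mu\nu}$ looks Gaussian, with a variance that is fitted numerically. The authors compare the transition with Anderson localisation and ask how far the comparison goes.

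**The question: what can the free entropy miss?** Two intermediate behaviours are compatible, a priori, with a universal mutual information and with the failure of factorisation.

- A few patterns might be retrievable, as in the Hopfield model.
- Each posterior pattern might put a finite share of its overlap on $L$ planted patterns, with $1\ll L\ll M$. This happens to eigenvectors in the non-ergodic extended phase of the Rosenzweig–Porter model [10].

The mutual information is known at best up to $o(N^2)$. One pattern accounts for only $O(N)$ of it, and the law of one overlap is a question of order one. We nevertheless exclude both behaviours, without needing to locate the transition.

## II. Bayesian setting, earlier work and main results

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $D(\cdot\|\cdot)$ for relative entropy and $\mathcal H$ for differential entropy. Constants $c,C>0$ do not depend on $N$ and may change from line to line. Estimators may be randomised and have unlimited running time. We use freely that, for every $L$, there is $C$ with $\mathbb P(\|X\|_{\rm op}>C\sqrt N)\le e^{-LN}$, and likewise for $Z$ [19].

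### A. Setting

Throughout, **$P_X$ is centred, has unit variance and has bounded support**. The Gaussian prior serves only as a reference.

Let $\rho$ be the limiting spectral law of $\hat Y=Y/\sqrt N$, which does not depend on the prior. For the Gaussian prior, $I(X;Y)/(MN)$ converges to

$$\iota^{\rm G}(\alpha,\lambda)=\frac1{8\alpha}+\frac1{2\alpha}\iint\ln|y-y'|\,d\rho(y)\,d\rho(y').$$

This function is differentiable in $\lambda$. The quantity ${\rm MMSE}^{\rm G}=4\partial_\lambda\iota^{\rm G}$ is the limiting error of the rotational invariant estimator (RIE) [2–4]. Put

$$\sigma^2=\frac{1+\alpha-{\rm MMSE}^{\rm G}}{\alpha},\qquad c_\sigma=\frac{\sigma^2-1-\ln\sigma^2}{2}. \tag{2}$$

The denoising phase of [1] has two descriptions, and we keep them separate. In both, the limit is required along every sequence with $M/N\to\alpha$.

- $\mathcal U$ is the interior of the set of $(\alpha,\lambda)$ at which $I(X;Y)/(MN)\to\iota^{\rm G}(\alpha,\lambda)$.
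- $\mathcal D$ is the interior of the set at which factorisation is impossible. This means that every estimator $\hat X(Y)$ with $\|\hat X\|^2\le NM$ satisfies

$$\frac1{NM}\,\mathbb E\max_\Pi{\rm Tr}(X^\intercal\hat X\Pi)\to0, \tag{3}$$

where $\Pi$ ranges over signed permutation matrices.

### B. Related works

**Extensive rank.** The rotationally invariant problem is solved in [2–4], with recent extensions to non-Gaussian noise in [6]. Prior universality was conjectured by Semerjian [5]. It was disproved for discrete priors at large $\lambda$ in [1], which is the work closest to ours. The conclusions of [1] about $Q$ rest on simulations and on the assumption that its entries are independent Gaussians. Retrieving patterns one at a time is the basis of the decimation scheme of [7].

**Rank one.** The mutual information is known for $M=1$ [8]. El Alaoui, Krzakala and Jordan [9] reached order-one precision up to the threshold, using interpolation and the cavity method. We follow a different route, which takes only the leading-order mutual information as input.

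**Methods.** Section III adapts the blowing-up and smoothing arguments used for strong converses in information theory [11]. It detects patterns through non-Gaussianity, as in independent component analysis [13]. Section IV is in the spirit of quiet planting [12]. The commutator in Appendix C is a finite-dimensional analogue of Voiculescu's liberation gradient [18].

### C. Organisation and main results

*(i)* Section III proves a lower bound on the error probability of every estimator.

**Theorem 1.** *Let $(\alpha,\lambda)\in\mathcal D\cup\mathcal U$ and $m>0$. There is $c>0$ such that, for $N$ large, every estimator $v(Y)\in\mathbb R^N$ with $\|v\|\le1$ satisfies*

$$\mathbb P\Big(\max_{\mu\le M}|v\cdot X_\mu|\ge m\sqrt N\Big)\le e^{-cN}. \tag{4}$$

For $m<1$, a uniformly random direction succeeds with probability at least $e^{-CN}$, so the order of the exponent is optimal. Applying (4) to the normalised columns of $\hat X$ gives (3). Therefore $\mathcal U\subset\mathcal D$, and $\mathcal D$ is exactly the largest open set on which (4) holds for all $m$. Thus, on any open set of parameters, the impossibility of finding a positive fraction of the patterns already implies that a single one cannot be found with probability $e^{-o(N)}$.

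*(ii)* Section IV determines what a posterior sample does know. Write $X_{[K]}$ and $x_{[K]}$ for the first $K$ columns of $X$ and $x$, and let $T=X_{[K]}^\intercal x_{[K]}/\sqrt N$.

**Theorem 2.** *Let $(\alpha,\lambda)\in\mathcal U$ and fix $K\ge1$. Then*

$$I(X_{[K]};x_{[K]})\to K^2c_\sigma .$$

*For every sufficiently small fixed $\varepsilon>0$, the law of $(X_{[K]},x_{[K]})$ has vanishing relative entropy with respect to the probability measure proportional to*

$$\exp\Big(\frac{1-\sigma^{-2}}2\,\|T\|^2\,\mathbf 1\{\|T\|\le\varepsilon\sqrt N\}\Big)\,dP_X(X_{[K]})\,dP_X(x_{[K]}). \tag{5}$$

*The entries of $T$ converge in law to independent $\mathcal N(0,\sigma^2)$ variables. The empirical law of all $M^2$ entries of $\sqrt NQ$ converges in probability to $\mathcal N(0,\sigma^2)$ in the quadratic Wasserstein distance.*

This proves the Gaussian histogram of [1] and identifies its variance. It also excludes a non-ergodic extended regime inside $\mathcal U$. Indeed $\|Q\|^2/M\to\alpha\sigma^2$, while any $o(M^2)$ entries, however chosen, contribute $o(1)$ to this quantity.

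*(iii)* Appendix C checks that the hypothesis of Theorem 2 can be met. Let $\psi(r)$ be the relative entropy of $\sqrt rX_{11}+\xi$ with respect to an independent $\xi\sim\mathcal N(0,1)$. The rank-one threshold is

$$\lambda_1=\sup\{\lambda:\psi(\lambda q)\le\lambda q^2/4\text{ for all }q\ge0\}.$$

It lies in $(0,1]$ and equals $1$ for the Rademacher prior [8, 9].

**Proposition 3.** *$\mathcal U$ contains $(0,\infty)\times(0,\lambda_1)$.*

The two theorems are not restricted to this strip. They hold on the whole of $\mathcal D$ and $\mathcal U$ respectively.

Appendices A and B contain the auxiliary estimates.

## III. Retrieving one pattern is as hard as retrieving many

Let $D_{N,M}(\lambda)$ be the relative entropy of the law of $Y$ with respect to its law under the Gaussian prior. It is nondecreasing in $\lambda$ by data processing. The next two lemmas are proved in Appendices A and B.

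**Lemma 4.** *$D_{N,M}=MN\iota^{\rm G}-I(X;Y)+o(N^2)$. In particular, $D_{N,M}=o(N^2)$ on $\mathcal U$.*

**Lemma 5.** *For any $\alpha,\lambda$ there is $C$ such that, for $\varepsilon\le1$ and $N$ large, $\mathbb P(Y\in A)\ge e^{-\varepsilon N}$ implies*

$$\mathbb E\big[{\rm dist}(Y,A)\wedge\sqrt N\big]\le C\sqrt{\varepsilon N}.$$

A *list* is a finite set of vectors of norm at most one, computed from the data. It *$m$-covers* $X_\mu$ if it contains a vector $v$ with $|v\cdot X_\mu|\ge m\sqrt N$.

### A. From a rare success to a short list

**Proposition 6.** *Fix $\alpha,m>0$ and $\lambda<\lambda'$. There is $C$ such that the following holds for all small $\varepsilon>0$ and $N$ large. Suppose an estimator at SNR $\lambda$ satisfies*

$$\mathbb P(|v\cdot X_1|\ge m\sqrt N)\ge2e^{-\varepsilon N}.$$

*Then at SNR $\lambda'$ there is a list of size at most $e^{C\sqrt\varepsilon N}$ that $(m/2)$-covers $X_1$ with probability at least $0.9$.*

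*Proof.* Write the data at SNR $\lambda'$ as $Y'=\sqrt{\lambda'/N}X_1X_1^\intercal+W$. Here $W$ is an independent instance of (1) with $M-1$ columns. Put $a=\sqrt{\lambda/\lambda'}$ and let $\tilde Z$ be fresh noise. Then $aY'+\sqrt{1-a^2}\tilde Z$ is data at SNR $\lambda$. Define

$$p_m(u,y)=\mathbb P\big(|v(ay+\sqrt{1-a^2}\tilde Z)\cdot u|\ge m\sqrt N\big).$$

Since $\mathbb E\,p_m(X_1,Y')\ge2e^{-\varepsilon N}$, the set

$$A=\{(u,w):p_m(u,\sqrt{\lambda'/N}uu^\intercal+w)\ge e^{-\varepsilon N}\}$$

has probability at least $e^{-\varepsilon N}$ under the law of $(X_1,W)$. Let $A_u$ denote its sections. For $N$ large, the set $A^*=\{u:\mathbb P(W\in A_u)\ge e^{-2\varepsilon N}\}$ has probability at least $e^{-2\varepsilon N}$.

By the bounded differences inequality, with probability $1-o(1)$ the vector $X_1$ differs from some $u\in A^*$ in at most $C\sqrt\varepsilon N$ coordinates. Choose $u$ as a function of $X_1$. By Lemma 5 and Markov's inequality, $W$ lies within $C\sqrt{\varepsilon N}$ of $A_u$ with conditional probability at least $0.95$. The prior is bounded, so on these events there is a pair $(u,y)$ with

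$$p_m(u,y)\ge e^{-\varepsilon N},\qquad\|X_1-u\|+\|Y'-y\|\le C\varepsilon^{1/4}\sqrt N .$$

Take $\varepsilon$ so small that $C\varepsilon^{1/4}\le m/2$. Cauchy–Schwarz, applied to the density of a Gaussian shift, gives

$$p_{m/2}(X_1,Y')\ge p_m(u,Y')\ge p_m(u,y)^2e^{-C\|Y'-y\|^2}\ge e^{-C'\sqrt\varepsilon N}.$$

Now run the estimator on $\lceil e^{2C'\sqrt\varepsilon N}\rceil$ independent degradations of $Y'$. On the events above, one of the runs succeeds with probability $1-o(1)$. ∎

### B. A short list yields factorisation and breaks universality

**Proposition 7.** *Fix $\alpha,\lambda,m,\delta>0$. There are $\varepsilon,c>0$ such that the following holds for $N$ large. Suppose a list of size at most $e^{\varepsilon N}$ $m$-covers $X_1$ with probability at least $0.9$. Consider the model with $N'=N+\lfloor\delta N\rfloor$ rows, $M$ columns and SNR $\lambda N'/N$. Then:*

*(a) some estimator makes the left side of (3) at least $c$;*

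*(b) $D_{N',M}(\lambda N'/N)\ge cN^2$.*

*Proof.* Fix $C_0$ such that $\|X\|_{\rm op}\le(\sqrt{C_0}-1)\sqrt N$ with probability $1-o(1)$, under both $P_X$ and the Gaussian prior. Under $P_X$ we work on this event.

*Step 1: a family of candidates.* Let $V^0$ be any $N\times M$ matrix whose columns belong to the list. Let $\Pi_0$ project on the eigenvectors of $V^0V^{0\intercal}$ with eigenvalue above $\Lambda:=16C_0/m^2$. Its rank is at most $M/\Lambda$. The matrix $V=(I-\Pi_0)V^0$ satisfies $\|V\|_{\rm op}^2\le\Lambda$, and its columns $v_\mu$ have norm at most one. The family $\mathcal V$ of all these matrices has at most $e^{\varepsilon NM}$ elements.

By exchangeability and Markov's inequality, with probability at least $0.6$ the list $m$-covers at least $3M/4$ patterns. In that case, let column $\mu$ of $V^0$ cover $X_\mu$ whenever possible. Since $\sum_\mu\|\Pi_0X_\mu\|^2\le C_0NM/\Lambda$, at most $M/4$ indices have $\|\Pi_0X_\mu\|>m\sqrt N/2$. Hence some $V^*\in\mathcal V$ satisfies

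$$|v^*_\mu\cdot X_\mu|\ge m\sqrt N/2\quad\text{for at least }M/2\text{ indices }\mu. \tag{6}$$

*Step 2: a statistic on the new rows.* The larger model consists of the original one together with $n=\lfloor\delta N\rfloor$ new rows $\xi_j\in\mathbb R^M$. Its data include $Y$ and the vectors

$$y_j=\sqrt{\lambda/N}\,X\xi_j+z_j,\qquad z_j\sim\mathcal N(0,I_N),\quad j\le n.$$

Given the original system, $v\cdot y_j$ is distributed as $b\cdot\xi_1$ plus an independent $\mathcal N(0,\|v\|^2)$ variable, where $b=\sqrt{\lambda/N}X^\intercal v$.

Let $\mathcal L$ be the weak closure of all such laws, in all dimensions, with $\|v\|\le1$, $\|b\|^2\le\lambda C_0$ and $\|b\|_\infty\ge\sqrt\lambda m/2$. This set is compact. Each of its elements has a nonzero dilation of $P_X$ as a convolution factor, so by Cramér's decomposition theorem none is Gaussian.

By compactness, there are a bounded Lipschitz map $F:\mathbb R\to\mathbb R^R$ and $\eta>0$ such that, for every $\nu\in\mathcal L$, the point $\int F\,d\nu$ is at distance at least $4\eta$ from

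$$\mathcal G=\Big\{\int F\,d\mathcal N(0,w):0\le w\le1+\lambda C_0\Big\}.$$

For $V\in\mathcal V$ and $y=(y_1,\dots,y_n)$, put

$$S_V(y)=\frac1M\sum_\mu{\rm dist}\Big(\frac1n\sum_jF(v_\mu\cdot y_j),\,\mathcal G\Big).$$

Define $\bar S_V$ in the same way, replacing the average over $j$ by its conditional expectation given the original system. The conditional mean of $S_V$ is $\bar S_V+O(n^{-1/2})$. By Cauchy–Schwarz and $\|V\|^2_{\rm op}\le\Lambda$,

$$|S_V(y)-S_V(y')|\le\frac{C}{\sqrt{Mn}}\|y-y'\|. \tag{7}$$

*Step 3: proof of (a).* For a small constant $\beta$ we can write $z_j=\beta\sqrt{\lambda/N}Xg_j+z_j'$, where $g_j$ is standard Gaussian and $z'_j$ is an independent Gaussian vector with covariance at most $I$. The coordinates of $\xi_j+\beta g_j$ are independent, and each satisfies a logarithmic Sobolev inequality (Appendix B). Thus $y$ has dimension-free Gaussian concentration, and (7) gives

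$$|S_V-\bar S_V|\le\eta/2$$

outside an event of conditional probability $e^{-cN^2}$. For $\varepsilon$ small, with probability $1-o(1)$ this holds for all $V\in\mathcal V$ at once.

By (6), $\bar S_{V^*}\ge2\eta$. Hence, with probability at least $0.6-o(1)$, a maximiser $\hat V$ of $S_V$ satisfies $S_{\hat V}\ge3\eta/2$ and $\bar S_{\hat V}\ge\eta$. The summands of $\bar S_{\hat V}$ are bounded, so at least $cM$ of them exceed $\eta/2$.

By the central limit theorem, a summand tends to zero uniformly as $\|b\|_\infty\to0$. So there is $m'>0$ such that each of these $cM$ columns satisfies $|\hat v_\mu\cdot X_\nu|\ge m'\sqrt N$ for some $\nu$. Since $\|\hat V^\intercal X_\nu\|^2\le\Lambda C_0N$, each $\nu$ arises boundedly often. We obtain a matching of size proportional to $M$. The estimator $\sqrt N\hat V$, padded with zero rows, proves (a).

*Step 4: proof of (b).* For $C_1$ large, the event

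$$E=\Big\{\max_{V\in\mathcal V}S_V(y)\ge3\eta/2,\ \ \|y\|_{\rm op}^2\le C_1N\Big\}$$

has probability at least $1/2$ under $P_X$. It depends only on the data and on the independent randomness of the list. We now bound its probability under the Gaussian prior.

Let $\Pi_1$ project on the left singular vectors of $X$ with singular value above $\sqrt{C_0N}$. If its rank exceeds $\theta N$, then $X$ is at distance at least $\sqrt\theta N$ from the ball $\{\|\cdot\|_{\rm op}\le(\sqrt{C_0}-1)\sqrt N\}$. By Gaussian concentration this has probability at most $e^{-\theta N^2/2}$.

Otherwise, on $E$, we have $\|\Pi_1y\|^2\le\theta C_1N^2$. For $\theta$ small, (7) then gives $\max_VS_V((I-\Pi_1)y)\ge\eta$. But given the original system, the vectors $(I-\Pi_1)y_j$ are i.i.d. centred Gaussians with covariance at most $(1+\lambda C_0)I$. So each $S_V((I-\Pi_1)y)$ has conditional mean $O(n^{-1/2})$.

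By (7), Gaussian concentration and a union bound, $E$ has probability at most $e^{-cN^2}$ when $\varepsilon$ is small. Data processing yields $D_{N',M}\ge cN^2/2-\ln2$. ∎

*Proof of Theorem 1.* Choose $\lambda'>\lambda$ and $\delta>0$ so that $(\alpha/(1+\delta),\lambda'(1+\delta))$ remains in $\mathcal D$, or in $\mathcal U$. Suppose that, for a sufficiently small fixed $\varepsilon$, the hypothesis of Proposition 6 holds for infinitely many $N$. Then Proposition 7 applies at SNR $\lambda'$, with $m/2$ in place of $m$. Both of its conclusions persist when the SNR is increased. So (a) contradicts the definition of $\mathcal D$, and (b) contradicts Lemma 4 on $\mathcal U$. By exchangeability, the probability in (4) is therefore at most $2Me^{-\varepsilon N}$ for $N$ large. ∎

## IV. The overlap matrix in the universal phase

Fix $(\alpha,\lambda)\in\mathcal U$ and $K\ge1$. The plan is to bound $I(X_{[K]};x_{[K]})$ from above. The bound will equal the least information compatible with the known variance of the overlaps, and this forces the law (5).

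### A. Inputs from the leading order

Let $g(z)=\int(z-y)^{-1}d\rho(y)$. Using its boundary values, set

$$s(y)=|1-\sqrt\lambda\,g(y)|^{-2}.$$

The next lemma is proved in Appendix A.

**Lemma 8.** *The function $s$ is continuous, lies between two positive constants, and tends to $1$ at infinity. Moreover*

$$\int s\,d\rho=1,\qquad\int s^2d\rho=\sigma^2,\qquad\partial_\alpha(\alpha\iota^{\rm G})=-\frac12\int\ln s\,d\rho=:i_1 .$$

*Let $f$ be a constant plus a continuous function vanishing at infinity. There is $r(\delta)$, tending to $0$ with $\delta$, such that for $k=\lfloor\delta N\rfloor$, with probability $1-o(1)$,*

$$\Big\|\frac1NX_{[k]}^\intercal f(\hat Y)X_{[k]}-\Big(\int fs\,d\rho\Big)I\Big\|_{\rm op}\le r(\delta). \tag{8}$$

In particular $\sigma\ge1$.

The rows and columns of $Q$ are separately exchangeable. Let $t=\sqrt NQ_{11}$. The I-MMSE and Nishimori identities give, as in [1],

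$$4\partial_\lambda\frac{I(X;Y)}{MN}=1+\alpha-\frac{\mathbb E\|Q\|^2}M+o(1).$$

The mutual information is concave in $\lambda$, so on $\mathcal U$ its derivative converges to that of $\iota^{\rm G}$. Also, Theorem 1 gives $\mathbb Et^4\le m^2N\,\mathbb Et^2+o(1)$ for every $m>0$. Therefore

$$\mathbb Et^2\to\sigma^2,\qquad\mathbb Et^4=o(N). \tag{9}$$

The patterns are independent and exchangeable. So for $W=Y$ or $W=x_{[K]}$,

$$I(X_{[k]};W)\ge\lfloor k/K\rfloor\,I(X_{[K]};W). \tag{10}$$

By the chain rule, $I(X_{[k]};Y)$ is the difference between the mutual informations of the models with $M$ and $M-k$ columns. Both models lie in $\mathcal U$ when $k=\lfloor\delta N\rfloor$ and $\delta$ is small. Letting $N\to\infty$ and then $\delta\to0$ gives

$$I(X_{[K]};Y)\le KNi_1+o(N). \tag{11}$$

### B. From order $N^2$ to order one

**Proposition 9.** $\limsup I(X_{[K]};x_{[K]})\le K^2c_\sigma$.

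*Proof.* Fix a small $\delta$ and put $k=\lfloor\delta N\rfloor$, $j=\lfloor\delta^2N\rfloor$ and $n=jK$. Constants $C$ in this proof do not depend on $\delta$. Write $B=X_{[k]}$.

Draw $j$ conditionally independent posterior samples and keep the first $K$ columns of each. List these columns as $u=(u_1,\dots,u_n)$. We will spread the $o(N^2)$ error of Lemma 4 over the $jk$ pairs formed by a sample and a planted pattern.

*Step 1: a reference model.* Let $U$ be an $N\times k$ matrix, determined by $B$, whose columns are orthonormal and span a space containing the columns of $B$. Apply (8) to $f=1$ and $f=s$. There is $r=r(\delta)\to0$ such that, with probability $1-o(1)$,

$$\|B^\intercal B/N-I\|_{\rm op}\le r,\qquad\|U^\intercal s(\hat Y)U-\sigma^2I\|_{\rm op}\le r. \tag{12}$$

Set $\Sigma=s(\hat Y)$ when the second inequality holds, and $\Sigma=\sigma^2I$ otherwise. Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put $\ell=\varphi_\Sigma/\varphi_I$. The prior is bounded, so $|\ln\ell(u_a)|\le CN$ for every $Y$.

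Let $G_B$ be the law of $Y$ given $B$ when the other $M-k$ columns are Gaussian. Define

$$\kappa(u)=\int G_B(dY)\prod_{a\le n}\ell(u_a).$$

Then $\kappa^{-1}\prod_a\ell(u_a)\,G_B(dY)$ is a probability measure. The true law of $Y$ given $(u,B)$ has nonnegative relative entropy with respect to it. Averaging this inequality gives

$$I(u;Y\mid B)+D_{N,M-k}\ge n\,\mathbb E\ln\ell(u_1)-\mathbb E\ln\kappa(u).$$

The samples are independent given $Y$, and $B\to Y\to x_{[K]}$ is a Markov chain. Hence

$$I(u;Y\mid B)\le j\big[I(X_{[K]};Y)-I(x_{[K]};B)\big].$$

The pair $(u_1,Y)$ has the law of $(X_1,Y)$. Applying (8) with $f=1-1/s$ and an arbitrarily small block gives

$$\frac1N\mathbb E\ln\ell(u_1)\to-\frac12\int\ln s\,d\rho+\frac12\int(1-1/s)\,s\,d\rho=i_1 .$$

This cancels the leading term of (11). With Lemma 4, we obtain

$$j\,I(x_{[K]};B)\le\mathbb E\ln\kappa(u)+o(N^2). \tag{13}$$

*Step 2: a pointwise bound on $\kappa$.* Write $\kappa=\prod_a\kappa_a$, where $\kappa_a$ is the average of $\ell(u_a)$ under the probability measure proportional to $\prod_{b<a}\ell(u_b)\,G_B(dY)$.

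Let $E$ be the span of $U,u_1,\dots,u_{a-1}$, of dimension $d\le k+n$. That measure is invariant under conjugation of $Y$ by any orthogonal map fixing $E$ pointwise, and $\Sigma$ is conjugated in the same way. So $\kappa_a$ is unchanged if we average the component of $u_a$ in $E^\perp$ over its sphere.

Let $R$ be the radius of this sphere. Put $w=U^\intercal u_a$, and let $w'$ be the component of $u_a$ in the part of $E$ orthogonal to $U$. Factor $\varphi_\Sigma$ as the density of $w$, times the conditional density of $w'$, times the conditional density on $E^\perp$. All conditional covariances have eigenvalues in $[1/C,C]$, and $\|U^\intercal\Sigma U-\sigma^2I\|_{\rm op}\le r$ always holds. So the first two factors contribute to $\ln\kappa_a$ at most

$$-k\ln\sigma+\frac{1-\sigma^{-2}}2\|w\|^2+Cr(k+\|w\|^2)+Cn+\frac{\|w'\|^2}2. \tag{14}$$

For the third factor, let $\varphi$ be any Gaussian density with covariance at least $I/C$. Integrating along rays shows that its integral over a centred sphere is at most $\int\|\nabla\varphi\|\le C\sqrt N$. Its spherical average, divided by the standard Gaussian density, is therefore at most $C\sqrt N/\chi_{N-d}(R)$. Here $\chi_p$ is the density of the norm of a standard Gaussian vector in $\mathbb R^p$.

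For $N/2\le R^2\le CN$, Stirling's formula gives

$$-\ln\chi_{N-d}(R)\le C(R^2-N+d)^2/N+C.$$

So the third factor contributes at most

$$\frac CN\Big[(\|u_a\|^2-N)^2+\|w\|^4+\|w'\|^4+d^2\Big]+C\ln N. \tag{15}$$

If $R^2<N/2$, the bracket is at least $cN^2$, while $\ln\kappa_a\le CN$ always holds. After enlarging $C$, the sum of (14) and (15) bounds $\ln\kappa_a$ in every case.

*Step 3: expectations.* Put $t_\mu=X_\mu\cdot u_a/\sqrt N$. On (12), $\|w\|^2\le(1-r)^{-1}\sum_{\mu\le k}t_\mu^2$. Since $\sum_{\mu\le M}t_\mu^2\le C\|X\|_{\rm op}^2$, exchangeability gives $\mathbb Et_1^2t_2^2\le C$. By (9),

$$\mathbb E\|w\|^2\le(1+2r)k\sigma^2+o(N),\qquad\mathbb E\|w\|^4\le Ck^2+o(N^2).$$

The vector $w'$ is the projection of $u_a$ on a space of dimension at most $n$, determined by $B,u_1,\dots,u_{a-1}$. Given these, $u_a$ is exchangeable with at least $M-K$ other columns of its posterior sample. Thus

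$$\mathbb E\|w'\|^2\le\frac{n\,\mathbb E\|X\|_{\rm op}^2}{M-K}\le Cn,\qquad\mathbb E\|w'\|^4\le CNn.$$

Finally, $\mathbb E(\|u_a\|^2-N)^2\le CN$. Substituting in (14) and (15), uniformly in $a$,

$$\mathbb E\ln\kappa_a\le k\big[c_\sigma+C(r+\delta)\big]+o(N).$$

By (13), $I(x_{[K]};B)\le Kk[c_\sigma+C(r+\delta)]+o(N)$. Apply (10), let $N\to\infty$, and then let $\delta\to0$. ∎

### C. Identification of the law

*Proof of Theorem 2.* Put $a=1-\sigma^{-2}\in[0,1)$ and $\Psi=\|T\|^2\mathbf 1\{\|T\|\le\varepsilon\sqrt N\}$.

Under the product of the marginals, $T$ is a normalised sum of $N$ i.i.d. bounded centred vectors in $\mathbb R^{K^2}$ with identity covariance. Fix $a'\in(a,1)$. For $\varepsilon$ small, Bernstein's inequality on a finite net of directions gives

$$\mathbb P(\|T\|>h)\le Ce^{-a'h^2/2},\qquad h\le\varepsilon\sqrt N .$$

So $e^{a\Psi/2}$ is uniformly integrable under the product law. By the central limit theorem, the normalisation $\mathcal Z_N$ of (5) tends to $\sigma^{K^2}$. For the same reason, under (5) the entries of $T$ converge to independent $\mathcal N(0,\sigma^2)$ variables.

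Under the true law, (9) gives $\mathbb E\Psi\to K^2\sigma^2$. The relative entropy with respect to (5) equals

$$I(X_{[K]};x_{[K]})-\frac a2\,\mathbb E\Psi+\ln\mathcal Z_N=I(X_{[K]};x_{[K]})-K^2c_\sigma+o(1).$$

It is nonnegative, so by Proposition 9 it tends to zero. This proves the first two claims, and Pinsker's inequality gives the limit law of $T$.

The case $K=2$ and exchangeability show that the average of any bounded continuous function over the entries of $\sqrt NQ$ has vanishing variance. The histogram therefore converges weakly, in probability. By (9), $\mathbb Et^2$ converges to the second moment of the limit law. So $t^2$ is uniformly integrable, which gives convergence in the Wasserstein distance. ∎

## V. Conclusion and perspectives

For bounded priors, the impossibility of factorisation strengthens to an exponential bound for a single pattern, and the order of that exponent cannot be improved. Where the mutual information is universal, a posterior pattern depends on a planted one, asymptotically, only through their inner product. That inner product is Gaussian. In the language of localisation, the universal phase is fully ergodic and contains no localised pattern.

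We have not located the boundary of $\mathcal U$, nor shown that $\mathcal U=\mathcal D$. Theorem 1 shows that the reordered diagonal of $Q$ vanishes, as argued in [1]. It does not give the rate $2\sigma^2\ln(2M)/N$ proposed there for the squared diagonal. That rate would require control of the overlap on events of probability about $1/N$.

## Appendix A: Comparison with the Gaussian prior

*Proof of Lemma 4.* Let $q$ be a conjugation-invariant density of a matrix $A+Z$, where $A$ is independent of $Z$ and $\mathbb E\|A\|=O(N)$. For any Gaussian convolution with fixed noise variance, [15] gives $\|\nabla\ln q(y)\|\le C(\|y\|+\mathbb E\|A\|)$.

Suppose the spectral laws of $Y_1/\sqrt N$ and $Y_2/\sqrt N$ both converge to $\rho$, in mean square for the quadratic Wasserstein distance. Evaluate $q$ on the diagonal matrices of their ordered eigenvalues. These are at distance $o(N)$ in $L^2$, so

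$$\mathbb E\ln q(Y_1)-\mathbb E\ln q(Y_2)=o(N^2). \tag{16}$$

Now take $q$ to be the density of the data $Y^{\rm G}$ under the Gaussian prior. Then

$$D_{N,M}=-\mathcal H(Y)-\mathbb E\ln q(Y)=\mathcal H(Y^{\rm G})-\mathcal H(Y)+o(N^2).$$

Since $I(X;Y)=\mathcal H(Y)-\mathcal H(Z)$, the lemma follows. ∎

*Proof of Lemma 8.* The law $\rho$ is the free convolution of a dilated Marchenko–Pastur law and the semicircle law, so

$$z=\frac1g+g+\frac{\alpha\sqrt\lambda}{1-\sqrt\lambda g}. \tag{17}$$

For a free convolution with the standard semicircle, $g$ extends to the closed upper half-plane with $|g|\le1$ and a universal modulus of continuity [16]. In particular, it is jointly continuous in $(\alpha,z)$. By (17), $1-\sqrt\lambda g$ never vanishes. Since $g\to0$ at infinity, $s$ has the stated regularity.

The function $g/(1-\sqrt\lambda g)$ maps the upper half-plane to the lower one and behaves as $1/z$ at infinity. It is therefore the Cauchy transform of a probability measure. By Stieltjes inversion, this measure is $s\,d\rho$.

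*The block estimate.* For constant $f$, (8) is the usual bound on a sample covariance matrix. By uniform approximation, it remains to treat $f(y)=(z-y)^{-1}$ with $z\notin\mathbb R$.

Let $B=X_{[k]}$. Let $G'$ be the resolvent of $\hat Y-\sqrt\lambda BB^\intercal/N$, which is independent of $B$, and put $J=B^\intercal G'B/N$. The Hanson–Wright inequality and a net of size $9^k$ give

$$\|J-N^{-1}({\rm Tr}\,G')I\|_{\rm op}\le C\sqrt\delta$$

with probability $1-o(1)$. The rank inequality gives $|N^{-1}{\rm Tr}\,G'-g(z)|\le C\delta+o(1)$. The resolvent identity reads

$$B^\intercal(z-\hat Y)^{-1}B/N=(I-\sqrt\lambda J)^{-1}J,$$

and (8) follows.

*The variance.* On the support of $\rho$, the real and imaginary parts of (17) yield $y-2\,{\rm Re}\,g(y)=\alpha\sqrt\lambda\,s(y)$. So $\alpha s$ is the shrinkage function of the RIE. By (8),

$$\frac1M\mathbb E\|XX^\intercal/N-\alpha s(\hat Y)\|^2\to1+\alpha-\alpha\int s^2d\rho.$$

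This computation also applies to the Gaussian prior, where the limit is ${\rm MMSE}^{\rm G}$. Comparing with (2) gives $\int s^2d\rho=\sigma^2$.

*The derivative.* Differentiating (17) gives $\partial_\alpha g=\partial_z\ln(1-\sqrt\lambda g)$. Integrating from infinity, the potential $\Phi_\alpha(z)=\int\ln|z-y|\,d\rho_\alpha(y)$ satisfies $\partial_\alpha\Phi_\alpha=\ln|1-\sqrt\lambda g|$, up to and including the real axis. Also

$$\alpha\iota^{\rm G}(\alpha,\lambda)-\alpha'\iota^{\rm G}(\alpha',\lambda)=\frac12\int(\Phi_\alpha-\Phi_{\alpha'})\,d(\rho_\alpha+\rho_{\alpha'}).$$

Divide by $\alpha-\alpha'$ and let $\alpha'\to\alpha$. ∎

## Appendix B: Concentration of the data

We use the following result [14]. The convolution of a compactly supported law on $\mathbb R^p$ with $\mathcal N(0,\beta^2I)$ satisfies the logarithmic Sobolev inequality

$${\rm Ent}(f^2)\le C\,\mathbb E\|\nabla f\|^2,$$

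where $C$ depends only on $\beta$ and on the radius of the support.

*Proof of Lemma 5.* The Gaussian logarithmic Sobolev inequality and tensorisation of entropy give

$${\rm Ent}(f(Y)^2)\le4\,\mathbb E\|\nabla f\|^2+\sum_{i,\mu}\mathbb E\,{\rm Ent}_{X_{i\mu}}(\mathbb E_Zf^2).$$

With the other entries fixed, $Y$ depends on $X_{i\mu}$ through $X_{i\mu}d+X_{i\mu}^2d'$, where

$$d=\sqrt{\lambda/N}\,(e_iu^\intercal+ue_i^\intercal),\qquad d'=\sqrt{\lambda/N}\,e_ie_i^\intercal,\qquad u=X_\mu-X_{i\mu}e_i .$$

Both $d$ and $d'$ have bounded norm. For a small constant $\beta$ we may thus write $Z=Z''+\beta(g_1d+g_2d')$, with $g_1,g_2$ standard Gaussians and $Z''$ an independent Gaussian matrix.

Apply the cited inequality to $(X_{i\mu}+\beta g_1,X_{i\mu}^2+\beta g_2)$. Together with the convexity of entropy, it gives

$${\rm Ent}_{X_{i\mu}}(\mathbb E_Zf^2)\le\mathbb E_{Z''}{\rm Ent}_{X_{i\mu},g_1,g_2}(f^2)\le C\,\mathbb E_{X_{i\mu},Z}\big[\langle\nabla f,d\rangle^2+\langle\nabla f,d'\rangle^2\big].$$

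We have $\langle\nabla f,d\rangle=2\sqrt{\lambda/N}\,[(\nabla f\,X)_{i\mu}-(\nabla f)_{ii}X_{i\mu}]$. Summing over $i$ and $\mu$ yields

$${\rm Ent}(f^2)\le C\,\mathbb E\big[(1+\|X\|_{\rm op}^2/N)\|\nabla f\|^2\big].$$

Take $f^2=e^{-hF}$, with $F={\rm dist}(\cdot,A)\wedge\sqrt N$ and $0\le h\le\sqrt N$. For $L$ large,

$$\mathbb E\big[\|X\|^2_{\rm op}\mathbf 1\{\|X\|^2_{\rm op}>LN\}\big]\le e^{-N}\le\mathbb Ee^{-hF}.$$

Hence ${\rm Ent}(e^{-hF})\le Ch^2\,\mathbb Ee^{-hF}$. Herbst's argument gives

$$-\varepsilon N\le\ln\mathbb Ee^{-hF}\le-h\,\mathbb EF+Ch^2 .$$

Choose $h=\sqrt{\varepsilon N}$. ∎

## Appendix C: The universal phase is not empty

*Proof of Proposition 3.* Fix $\lambda<\lambda_1$. Write $A^\circ$ for a matrix $A$ with its diagonal set to zero.

*Step 1: the rank-one posterior.* Put $Z'=Z+\sqrt{\lambda/N}(X_1X_1^\intercal)^\circ$ and $\Gamma=\mathbb E[X_1X_1^\intercal\mid Z']$. For bounded centred priors of unit variance and $\lambda<\lambda_1$, it is proved in [9] that

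$$D(Z'\|Z)\to\tfrac14\big(-\ln(1-\lambda)-\lambda\big).$$

The left side is convex in $\lambda$, with derivative $\mathbb E\|\Gamma^\circ\|^2/(4N)$. Therefore $\mathbb E\|\Gamma^\circ\|^2/N\to\lambda/(1-\lambda)$. In particular, the normalised overlap of two posterior samples tends to zero.

For the diagonal, condition on $Z'$ with row and column $i$ removed. Given $X_{i1}=b$, the likelihood ratio of the missing row against pure noise has second moment $\langle\exp(b^2\lambda\,x\cdot x'/N)\rangle$. Here $x,x'$ are posterior samples of the smaller system. This tends to one in mean, uniformly over the support of the prior. So $X_{i1}$ and $Z'$ are asymptotically independent in total variation, and $\Gamma_{ii}\to1$ in $L^2$. Altogether,

$$\mathbb E\|\Gamma\|^2/N\to1/(1-\lambda).$$

Let $f$ be continuous, compactly supported and equal to $(1+\lambda-\sqrt\lambda y)^{-1}$ on $[-2,2]$. By the resolvent identity, the spectral measure of $Z'/\sqrt N$ in the direction $X_1$ converges to $f\,d\rho_{\rm sc}$, where $\rho_{\rm sc}$ is the semicircle law. Also $\int f^2d\rho_{\rm sc}=1/(1-\lambda)$. Expanding the square gives $\mathbb E\|\Gamma-f(Z'/\sqrt N)\|^2=o(N)$. Consequently the commutator satisfies

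$$\mathbb E\|[Z',\Gamma]\|^2=o(N^2). \tag{18}$$

*Step 2: approximate rotational invariance.* Let $\tilde Y=\sqrt{\lambda/N}\big((XX^\intercal)^\circ+MI\big)+Z$, with density $p$. Then $\nabla\ln p=-\mathbb E[Z\mid\tilde Y]/2$.

Let $\Delta$ be the diagonal part of $XX^\intercal-MI$. By exchangeability of the columns,

$$[\nabla\ln p(\tilde Y),\tilde Y]=-\tfrac12\sqrt{\lambda/N}\;\mathbb E\big[\,M[Z,X_1X_1^\intercal]-[Z,\Delta]\;\big|\;\tilde Y\big].$$

We have $\mathbb E\|[Z,\Delta]\|^2=O(N^3)$ and $\|[Z-Z',X_1X_1^\intercal]\|^2=O(N)$. The matrix $\tilde Y$ is a function of $Z'$ and the other columns. Conditioning on these and applying Jensen's inequality and (18), we get

$$\mathbb E\|[\nabla\ln p(\tilde Y),\tilde Y]\|^2=o(N^3).$$

Haar measure on $SO(N)$ satisfies a logarithmic Sobolev inequality with constant $C/N$ for the Frobenius metric [17]. Apply it to $O\mapsto p(OyO^\intercal)$ and integrate over $y$. With $\bar p$ the rotational average of $p$, this gives

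$$\mathcal H(\bar p)-\mathcal H(p)\le\frac CN\,\mathbb E\|[\nabla\ln p(\tilde Y),\tilde Y]\|^2=o(N^2).$$

*Step 3: conclusion.* By Gibbs' inequality and (16),

$$\mathcal H(Y^{\rm G})\le-\mathbb E\ln\bar p(Y^{\rm G})=\mathcal H(\bar p)+o(N^2).$$

Data processing then gives $I(X;Y)\ge I(X;\tilde Y)\ge MN\iota^{\rm G}-o(N^2)$. The reverse inequality follows from Lemma 4 and $D_{N,M}\ge0$. ∎
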